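\documentclass[leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\def\RR{\mathbb R}
\def\EE{\mathbb E}
\def\cut{\mathrm{cut}}
\def\Inf{\mathrm{Inf}}
\def\eps{\varepsilon}
\def\bar{\overline}
\def\M{\mathcal M}
\def\PP{\mathcal P}

\title{Well-separated communities via normalized modularity: an asymptotically optimal method under the Small-Set Expansion Hypothesis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When nodes are weighted by their degrees, the normalized modularity of a partition into $k$ communities is at most $k-1$. For $k=2$ its maximum is given by an eigenvalue of the nonlinear modularity operator, which is hard to compute. We study how close an efficient method can get when the maximum is at least $k-1-\eps$. For fixed $k$ and $\eps$ we give a randomized polynomial-time method that finds exactly $k$ communities of normalized modularity at least $k-1-(c_k+o(1))\sqrt\eps$, where $o(1)$ vanishes with $\eps$. The constant $c_k$ is defined by a partition problem in Gaussian space, with $c_2=2\sqrt2/\pi$ and $c_k\sim\sqrt{(2/\pi)k\ln k}$. Assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, we show for every $k$ that no polynomial-time method attains a smaller constant on weighted graphs with loops. For $k=2$, the constant of the linear spectral method is larger by a factor of at least $\pi/2$.
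\end{abstract}

\section{Introduction}
This paper asks how good a community structure can be found in polynomial time. We measure quality by the normalized version of the modularity of Newman and Girvan \cite{NG}, in which the contribution of each community is divided by its volume. For $k$ communities this measure equals $k-1$ minus the normalized cut of Shi and Malik \cite{SM}.

The classical approach thresholds the leading eigenvector of the modularity matrix $M$ \cite{Newman}. Tudisco, Mercado and Hein \cite{TMH} replaced $M$ by a nonlinear operator $\M$ and showed that one of its eigenvalues gives the best normalized modularity of a bipartition exactly. Their algorithm reaches a critical point, which need not be a maximum, and it handles more communities by successive bipartitions. In their experiments nonlinearity improves clearly on the linear method. This raises two questions. How much of the advantage of an exact relaxation can be guaranteed in polynomial time? And how should bipartitions be used when $k>2$?

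Suppose that the best normalized cut is at most $\eps$. For $k=2$, Cheeger-type inequalities give a cut of order $\sqrt\eps$. The constant is $2\sqrt2$ in the inequality of Fasino and Tudisco \cite{FT} and $2$ in that of Montenegro \cite{Mon}. The relaxation of Arora, Rao and Vazirani \cite{ARV} gives $O(\eps\sqrt{\log n})$, which is void for fixed $\eps$ and large graphs. For general $k$, the higher-order inequalities of \cite{LOT,LRTV} lose a factor polynomial in $k$, or a factor $O(\sqrt{\log k})$ if fewer than $k$ sets may be returned. On the negative side, Raghavendra, Steurer and Tulsiani \cite{RST} showed under the Small-Set Expansion Hypothesis (SSEH) that the order $\sqrt\eps$ is unavoidable for balanced cuts. Their Theorem 3.5 compares sets of expansion $\eps$ with Gaussian noise of rate $\eps/2$. Guarantees for the unnormalized modularity are given in \cite{KMM,GM}.

In this paper we determine the leading term of the best polynomial-time guarantee, for every fixed number of communities. Let $T_k(\eps)$ be the smallest normalized cut that a randomized polynomial-time algorithm can guarantee, with exactly $k$ sets, on weighted graphs whose optimum is at most $\eps$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ we prove
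\begin{equation}\label{eq:main}
\lim_{\eps\to0}\frac{T_k(\eps)}{\sqrt\eps}=c_k,\qquad\text{where}\quad c_2=\frac{2\sqrt2}{\pi}\quad\text{and}\quad c_k\sim\sqrt{\frac{2k\ln k}{\pi}}\ \text{ as }k\to\infty .
\end{equation}
The upper bound needs no assumption. For $k=2$ the upper bound and the conditional lower bound differ by at most $64\eps$.

The method rests on a dichotomy. We solve a metric relaxation and threshold its distance functions. Either this produces a cut far smaller than $\sqrt\eps$, or the nodes are represented by almost orthonormal vectors. In the second case we can transfer a partition of Gaussian space to the graph with almost no loss. So we bipartition for as long as this is very cheap, and then we create all the remaining communities in one Gaussian step. The lower bound adapts the reduction of \cite{RST}. The normalized measure gives full credit to small communities, and this allows us to remove the loss in the noise rate.

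The paper is organized as follows. Section \ref{sec:measure} recalls the normalized modularity, shows a limitation of the linear method and defines $c_k$. Section \ref{sec:relax} proves the dichotomy and a Cheeger-type inequality with constant $c_2$. Section \ref{sec:method} treats multiple communities, and Section \ref{sec:hard} proves the lower bound.

\subsection{Notation}
A graph $G$ is a finite set $V$ with symmetric weights $w_{ij}\ge0$ and positive degrees. Loops are allowed. Algorithms receive integer weights written in unary. In formulas the weights are scaled so that $\sum_{i,j}w_{ij}=1$, and the vertex measure is always the degree, $\mu_i=\sum_jw_{ij}$. For $A,B\subseteq V$ we write $\bar A=V\setminus A$ and
$$
w(A,B)=\sum_{i\in A,\,j\in B}w_{ij},\qquad \cut(A)=w(A,\bar A),\qquad \phi(A)=\frac{\cut(A)}{\mu(A)} .
$$
A $k$-partition has $k$ nonempty parts. The standard Gaussian measure, in any dimension, is denoted by $\gamma$, and $\Phi$ is the normal distribution function.

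\section{Normalized modularity measure}\label{sec:measure}
The modularity of a set is $Q(A)=\mu(A)\mu(\bar A)-\cut(A)$. The normalized modularity of a $k$-partition is
$$
q_\mu(A_1,\dots,A_k)=\sum_{j=1}^k\frac{Q(A_j)}{\mu(A_j)}=k-1-N(A_1,\dots,A_k),
$$
where $N(A_1,\dots,A_k)=\sum_j\phi(A_j)$ is the normalized cut. Merging two parts does not increase $N$. We let $N_k(G)$ be the minimum of $N$ over all $k$-partitions. For two sets, $N(A,\bar A)=\cut(A)/(\mu(A)\mu(\bar A))$. The exact relaxation theorem of \cite{TMH} states that
$$
1-N_2(G)=2\lambda_1^\bot(r_\M),
$$
where $\lambda_1^\bot(r_\M)$ is the maximum of the Rayleigh quotient of $\M$ over vectors of mean zero.

\begin{definition}
Fix $k\ge2$ and $\eps>0$. A number $K$ is \emph{attainable} for $(k,\eps)$ if some randomized polynomial-time algorithm, given any graph with $N_k(G)\le\eps$, returns with probability at least $2/3$ a $k$-partition with $N\le K$. We let $T_k(\eps)$ be the infimum of the attainable numbers.
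\end{definition}

\subsection{The linear spectral method}
The modularity matrix has entries $M_{ij}=w_{ij}/\mu_i-\mu_j$. If the second eigenvalue of the random walk on $G$ is positive, then it is the leading eigenvalue $\lambda_1(M)$, with the same eigenvectors. The next example shows that optimal thresholding cannot guarantee a constant below $\sqrt2=\frac\pi2c_2$.

\begin{proposition}\label{pro:linear}
Let $0<c<\sqrt2$. For every small enough $\eps$ there is a graph with $N_2(G)\le\eps$ on which every threshold cut of the leading eigenvector of $M$ has $N>c\sqrt\eps$.
\end{proposition}
\begin{proof}
Take $c<c'<\sqrt2$ and $h=2c'\sqrt\eps$. Let $F(x)=1/(1+e^{-x})$ and $f=F'=F(1-F)$. The points $ih$ with $|i|\le h^{-2}$ divide $\RR$ into intervals. Form a path on these intervals, and give the edge across $ih$ the weight $\frac12he^{-h}f(ih)$. Since $|(\ln f)'|\le1$, we can add loops so that the degree of each interval is its mass under $f$. Removing any one edge gives a bipartition with $N=\frac12he^{-h}>c\sqrt\eps$.

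Let $1-\lambda$ be the second eigenvalue of the walk on this path. As for every birth-and-death chain, it is simple and has a monotone eigenvector. Use the continuous test function $\varphi$ that equals $\sinh(x/2)$ on $[-L,L]$ and is constant on either side. It gives
$$
\limsup_{h\to0}\frac{\lambda}{h^2}\le\frac12\,\frac{\int\varphi'^2f}{\int\varphi^2f},
$$
and the right side tends to $1/8$ as $L\to\infty$. Thus $\lambda<\eps$ for small $\eps$.

Now take the tensor product of this walk with a two-state chain that changes state with probability $\eps/2$. The two layers form a bipartition with $N=\eps$. The leading eigenvalue of $M$ is still $1-\lambda$, and its eigenvector is that of the path, repeated on both layers. The weights can be made rational by a small perturbation of the two factors.
\end{proof}

\subsection{Communities in Gaussian space}
Let $X,Y$ be standard Gaussian vectors with correlation $1-t$, where $t\in[0,1]$. For a measurable set $P$, and for a partition $\PP=(P_1,\dots,P_\ell)$ into sets of positive measure, put
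$$
\partial_t(P)=\Pr[X\in P,\ Y\notin P],\qquad g_\PP(t)=\sum_{j=1}^\ell\frac{\partial_t(P_j)}{\gamma(P_j)},\qquad g_\ell(t)=\inf_\PP g_\PP(t).
$$
The infimum ranges over all finite dimensions.

At any correlation $\rho\in[-1,1]$, the Hermite expansion gives
\begin{equation}\label{eq:hermite}
\Pr[X\in P,\ Y\in P]=\gamma(P)^2+\sum_{n\ge1}a_n\rho^n,\qquad a_n\ge0,\quad\sum_{n\geq 1}a_n\le1 .
\end{equation}
Hence $g_\PP$ is concave and nondecreasing on $[0,1]$, with $g_\PP(0)=0$.

Borell's theorem \cite{Borell} states that half-spaces minimize $\partial_t$ among sets of a given measure. Let $\gamma(P)=p=1-\Phi(s)$ and $\alpha=\arccos(1-t)$. Computing $\partial_t$ for a half-space, we obtain
\begin{equation}\label{eq:borell}
\frac{\partial_t(P)}{\gamma(P)}\ \ge\ \kappa_t(p):=\frac1{2\pi p}\int_0^\alpha e^{-s^2/(1+\cos u)}\,du .
\end{equation}
The derivative of $p\,\kappa_t(p)$ in $p$ is $2\Phi(s\tan(\alpha/2))-1$. Therefore, for $t>0$, the function $\kappa_t$ is decreasing and tends to $1$ as $p\to0$. Moreover
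\begin{equation}\label{eq:J}
J(p):=\lim_{t\to0}\frac{\kappa_t(p)}{\sqrt t}=\frac{e^{-s^2/2}}{\sqrt2\,\pi p},\qquad J(p)\sim\sqrt{\tfrac2\pi\ln\tfrac1p}\quad\text{as }p\to0 .
\end{equation}

\begin{lemma}\label{lem:gauss}
The following hold.
\begin{enumerate}
\item $g_2(t)=\frac2\pi\arccos(1-t)$.
\item The limit $\Gamma_\ell=\lim_{t\to0}g_\ell(t)/\sqrt t$ exists and is finite.
\item There is $p_0=p_0(\ell)>0$ such that, for all small $t$, every partition with $g_\PP(t)\le(\Gamma_\ell+1)\sqrt t$ has all parts of measure at least $p_0$.
\item $\Gamma_\ell\sim\ell\sqrt{(2/\pi)\ln\ell}$ as $\ell\to\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. The integrand in \eqref{eq:borell} is nonincreasing. Its integral over $[0,\pi/2]$ is $2\pi p(1-p)$, as one sees by taking $t=1$. So $\partial_t(P)\ge\frac{2\alpha}\pi p(1-p)$, with equality for a half-space of measure $1/2$.

2. We use the rotation argument of \cite{KO}. Let $X'$ be an independent copy of $X$ and let $X_j=\cos(j\alpha)X+\sin(j\alpha)X'$. If $X_0\in P$ and $X_n\notin P$, then some step leaves $P$. Hence $\hat g(\alpha)=g_\ell(1-\cos\alpha)$ satisfies $\hat g(n\alpha)\le n\hat g(\alpha)$ whenever $n\alpha\le\pi/2$. Fix $0<\alpha_0<\pi/2$ and take $n=\lceil\alpha_0/\alpha\rceil$. Since $\hat g$ is nondecreasing, we get
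$$
\liminf_{\alpha\to0}\hat g(\alpha)/\alpha\ge\hat g(\alpha_0)/\alpha_0 .
$$
So $\hat g(\alpha)/\alpha$ converges to its supremum. A partition into $\ell$ parallel slabs shows that the supremum is finite. Finally, $\alpha\sim\sqrt{2t}$.

3. Choose $p_0$ with $J(p_0)>\Gamma_\ell+1$ and apply \eqref{eq:borell}.

4. At most $\ell/\ln\ell$ parts have measure above $(\ln\ell)/\ell$. Applying \eqref{eq:borell} to the others gives $\Gamma_\ell\ge(\ell-\ell/\ln\ell)\,J((\ln\ell)/\ell)$.

For the upper bound let $p=1-\Phi(s)=1/(\ell\ln\ell)$. For $j<\ell$, let $P_j\subseteq\RR^{\ell-1}$ be the set where the $j$th coordinate is the only one above $s$. Then
$$
\gamma(P_j)\ge p(1-\ell p),\qquad \partial_t(P_j)\le p\,\kappa_t(p)(1+\ell p).
$$
The remaining set $P_\ell$ has $\gamma(P_\ell)\ge1-\ell p$ and $\partial_t(P_\ell)\le\sum_{j<\ell}\partial_t(P_j)$. Thus $\Gamma_\ell\le(1+o(1))\,\ell J(p)$. By \eqref{eq:J} the two bounds agree asymptotically.
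\end{proof}

We can now define the constants in \eqref{eq:main}:
$$
c_k=\max_{2\le\ell\le k}\frac{\Gamma_\ell}{\sqrt{\ell-1}} .
$$
The value of $c_2$ and the asymptotics of $c_k$ follow from points 1 and 4.

\section{Metric relaxation and Gaussian rounding}\label{sec:relax}
The results of this section will be applied to subsets $U\subseteq V$ with at least two nodes. We restrict $\mu$ and $w$ to $U$ and divide both by $\mu(U)$. Throughout the section, $\mu$, $w$, $\cut$, $N$ and complements refer to this rescaled structure. It satisfies
$$
\sum_i\mu_i=1,\qquad\sum_jw_{ij}\le\mu_i .
$$

\subsection{Distance functions and their total variation}
We use the relaxation of \cite{ARV}. For vectors $v_i$, $i\in U$, write $D_{ij}=\|v_i-v_j\|^2$ and $r_i=\|v_i\|^2$. Let $\sigma=\sigma(U)$ be the minimum of $\frac12\sum_{i,j}w_{ij}D_{ij}$ subject to
$$
\sum_i\mu_iv_i=0,\qquad\sum_i\mu_ir_i=1,\qquad D_{ij}\le D_{iz}+D_{zj}\quad\text{for all }i,j,z .
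$$
A centered and normalized indicator vector is feasible, so
\begin{equation}\label{eq:relax}
\cut(A)\ge\sigma\,\mu(A)\mu(\bar A)\qquad\text{for all }A\subseteq U .
\end{equation}
For each $U$ we fix one optimal solution. The rounding arguments below apply to any feasible solution, with its own value in place of $\sigma$. We therefore ignore the arbitrarily small error made in solving the semidefinite program.

\begin{definition}
Let $\theta>0$. The set $U$ is \emph{$\theta$-cohesive} if $N(A,\bar A)>\theta$ for every nonempty proper subset of the form $A=\{i:D_{zi}>s\}$, with $z\in U$ and $s\in\RR$. Single nodes are regarded as $\theta$-cohesive.
\end{definition}

This condition can be tested in polynomial time. Thresholding distance functions is a standard way to round a metric relaxation, see \cite{LR,ARV,OT13}. The next lemma describes the solution when such thresholding fails.

\begin{lemma}\label{lem:ortho}
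Let $U$ be $\theta$-cohesive, let $\eta=2\sigma/\theta$ and let $0<\xi\le1/4$. Then $\sum_i\mu_i|r_i-1|\le\eta$. Moreover, one can compute a set $Z\subseteq U$ and unit vectors $u_i$, all equal on $Z$, such that
\begin{enumerate}
\item $\cut(Z)\le\sigma/\xi$;
\item $r_i\ge1-2\xi$ and $\|u_i-u_j\|^2\le D_{ij}/\sqrt{r_ir_j}$ for all $i,j\notin Z$;
\item $\sum_{i,j}\mu_i\mu_j|\langle u_i,u_j\rangle|\le5\eta/(2\xi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For $f:U\to\RR$ with level sets $A_s=\{f>s\}$, the co-area formula reads
\begin{align*}
\sum_{i,j}w_{ij}|f_i-f_j|&=2\int\cut(A_s)\,ds,\\
\sum_{i,j}\mu_i\mu_j|f_i-f_j|&=2\int\mu(A_s)\mu(\bar{A_s})\,ds .
\end{align*}
For $U=V$, these are the two total variations whose difference defines $\M$ in \cite{TMH}.

Take $f_i=D_{zi}$. By the triangle inequality the first sum is at most $2\sigma$. By cohesion the second is then at most $\eta$. The mean of $f$ is $r_z+1$, so
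$$
\sum_i\mu_i\,\bigl|r_i-1-2\langle v_z,v_i\rangle\bigr|\le\eta\qquad\text{for every }z .
$$
Average this over $z$. Since $\sum_z\mu_zv_z=0$, Jensen's inequality gives $\sum_i\mu_i|r_i-1|\le\eta$. Combining the two bounds, we get
\begin{equation}\label{eq:ortho}
\sum_{z,i}\mu_z\mu_i|\langle v_z,v_i\rangle|\le\eta .
\end{equation}

Next, the identity $r_i+1=\sum_z\mu_zD_{zi}$ implies $|r_i-r_j|\le D_{ij}$. By the co-area formula there is $s\in[1-2\xi,1-\xi]$ such that $Z=\{i:r_i<s\}$ has $\cut(Z)\le\sigma/\xi$. Markov's inequality gives $\mu(Z)\le\eta/\xi$.

Put $u_i=v_i/\sqrt{r_i}$ outside $Z$, and use any one unit vector on $Z$. Point 2 follows from
$$
D_{ij}=(\sqrt{r_i}-\sqrt{r_j})^2+\sqrt{r_ir_j}\,\|u_i-u_j\|^2 .
$$
By \eqref{eq:ortho}, the sum in point 3 is at most $2\mu(Z)+2\eta\le5\eta/(2\xi)$.
\end{proof}

\subsection{A Cheeger-type inequality}
Together with the random hyperplane of \cite{GW}, the lemma bounds the nonlinear eigenvalue from both sides by a computable quantity.

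\begin{theorem}\label{thm:cheeger}
For every graph with at least two nodes, and with $\sigma=\sigma(V)$,
$$
\sigma\ \le\ 1-2\lambda_1^\bot(r_\M)=N_2(G)\ \le\ \frac{2\sqrt2}{\pi}\sqrt\sigma+63\,\sigma .
$$
A bipartition with $N\le c_2\sqrt\sigma+64\sigma$ can be found in randomized polynomial time.
\end{theorem}
\begin{proof}
The first inequality is \eqref{eq:relax}. If $\sigma=0$, the graph is disconnected and the claims are clear. Otherwise let $\theta=c_2\sqrt\sigma+63\sigma$. If $V$ is not $\theta$-cohesive, a level set gives the required cut.

Assume that $V$ is $\theta$-cohesive, and apply Lemma \ref{lem:ortho} with $\xi=1/4$. Note that $\eta<1/30$ and $c_2\sqrt\sigma\,\eta\le2\sigma$. Let $A=\{i:\langle X,u_i\rangle>0\}$ for a standard Gaussian vector $X$. Then $\Pr[i\in A,\,j\notin A]=\alpha_{ij}/2\pi$, where the angle $\alpha_{ij}$ between $u_i$ and $u_j$ satisfies
$$
\tfrac\pi2\bigl(1-|\langle u_i,u_j\rangle|\bigr)\le\alpha_{ij}\le\|u_i-u_j\|+\|u_i-u_j\|^2 .
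$$
The lower bound and point 3 give
$$
\EE[\mu(A)\mu(\bar A)]\ge\tfrac14(1-10\eta)\ge\tfrac16 .
$$

For $r\ge1/2$ we have $1/r\le1+2|r-1|$. Hence
$$
\sum_{i,j\notin Z}\frac{w_{ij}}{\sqrt{r_ir_j}}\le\sum_{i\notin Z}\frac{\mu_i}{r_i}\le1+2\eta .
$$
Point 2 and the Cauchy--Schwarz inequality now give
$$
\sum_{i,j\notin Z}w_{ij}\|u_i-u_j\|\le(1+\eta)\sqrt{2\sigma},\qquad\sum_{i,j\notin Z}w_{ij}\|u_i-u_j\|^2\le4\sigma .
$$
Pairs inside $Z$ are never separated. Pairs with one end in $Z$ contribute at most $\cut(Z)\le4\sigma$ to $\EE\,\cut(A)$. Therefore $\EE\,\cut(A)\le(1+\eta)\sqrt{2\sigma}/2\pi+5\sigma$, and
$$
\frac{\EE\,\cut(A)}{\EE[\mu(A)\mu(\bar A)]}\le\frac{(1+\eta)c_2\sqrt\sigma+20\sigma}{1-10\eta}\le(1+16.5\,\eta)\,c_2\sqrt\sigma+30\sigma\le\theta .
$$
So some outcome has $N(A,\bar A)\le\theta$.

Finally, the random variable $(\theta+\sigma)\mu(A)\mu(\bar A)-\cut(A)$ is at most $(\theta+\sigma)/4$ and has mean at least $\sigma/6$. It is thus positive with probability at least $2\sigma/(3\theta+3\sigma)$. In a connected input graph $N_2(G)$ is at least inverse polynomial, and hence so is $\sigma$. Polynomially many trials suffice.
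\end{proof}

\subsection{Transfer of Gaussian partitions}
A hyperplane can be replaced by any Gaussian partition whose parts are not too small.

\begin{lemma}\label{lem:transfer}
In the setting of Lemma \ref{lem:ortho}, assume $\sigma\le t\le1/2$. Let $\PP=(P_1,\dots,P_\ell)$ have parts of measure at least $p_0$. Let $\Xi$ be a matrix of independent standard Gaussians, and put $A_a=\{i:\Xi u_i\in P_a\}$. With probability at least $\xi/2-5\ell\eta/(2\xi^3p_0^2)$, every $A_a$ has measure at least $p_0/2$ and
$$
N(A_1,\dots,A_\ell)\le\frac{1+\xi}{1-\xi}\left(\frac{g_\PP(t)}{1-2\xi}+\frac{3\ell t}{\xi}\right).
$$
\end{lemma}
\begin{proof}
Let $p_a=\gamma(P_a)$, $t_{ij}=1-\langle u_i,u_j\rangle$ and $C=\sum_a\cut(A_a)/p_a$. The vectors $\Xi u_i$ and $\Xi u_j$ are standard Gaussian with correlation $1-t_{ij}$. So the ordered pair $(i,j)$ contributes $w_{ij}g_\PP(t_{ij})$ to $\EE C$ if $t_{ij}\le1$, and at most $\ell w_{ij}$ in any case. Pairs inside $Z$ contribute nothing.

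Point 2 of Lemma \ref{lem:ortho} gives $\sum_{i,j\notin Z}w_{ij}t_{ij}\le t/(1-2\xi)$. The pairs that have one end in $Z$, or have $t_{ij}>1$, thus have total weight at most $2t/\xi+2t\le3t/\xi$. We apply Jensen's inequality to the other pairs, whose total weight is at most one. As $g_\PP$ is concave, nondecreasing and vanishes at zero,
$$
\EE C\le g_\PP\Bigl(\frac t{1-2\xi}\Bigr)+\frac{3\ell t}\xi\le\frac{g_\PP(t)}{1-2\xi}+\frac{3\ell t}\xi .
$$
By Markov's inequality, $C$ is at most $1+\xi$ times this bound with probability at least $\xi/2$.

The mean of $\mu(A_a)$ is $p_a$. By \eqref{eq:hermite} and point 3, its variance is at most $5\eta/(2\xi)$. Chebyshev's inequality gives $\mu(A_a)\ge(1-\xi)p_a$ for all $a$, except with probability at most $5\ell\eta/(2\xi^3p_0^2)$. When both events occur, the claim holds.
\end{proof}

\section{A method for multiple communities}\label{sec:method}
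From now on $\mu$, $w$, $\cut$ and complements refer again to the whole graph. Fix $k$ and a small $\eps$. For $2\le\ell\le k$, put $t_\ell=\eps/(\ell-1)$ and fix a Gaussian partition $\PP_\ell$ with
$$
g_{\PP_\ell}(t_\ell)\le g_\ell(t_\ell)+\eps .
$$
By approximation in measure, we may take all parts but one to be finite unions of rational boxes. These partitions do not depend on the input graph. The method is as follows.
\begin{equation}\tag{M}\label{eq:method}
\left\{\ \parbox{0.82\textwidth}{
\textit{1.} Put $\theta=\eps^{3/4}$ and compute the partition $V_1,\dots,V_m$ of Lemma \ref{lem:split}. If $m=k$, return it.\\[2pt]
\textit{2.} Otherwise, among the parts with at least two nodes, select a part $U$ with the smallest $\sigma(U)$.\\[2pt]
\textit{3.} Split $U$ into $\ell=k-m+1$ sets by Lemma \ref{lem:transfer}, with $\PP_\ell$ and $\xi=\eps^{1/20}$. Make $\lceil8/\xi\rceil$ trials and return the best $k$-partition.}\right.
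\end{equation}

\subsection{Successive bipartitions}
Plain recursion is not enough for step 1. A set may be cheap to separate from the rest of its part and still be heavily connected to other parts. We handle such sets with the device of cores, which is due to Oveis Gharan and Trevisan \cite{OT14}.

\begin{lemma}\label{lem:split}
Given $k$ and $\theta>0$, one can compute in polynomial time a partition $V_1,\dots,V_m$, with $m\le k$, such that $\phi(V_c)\le(5k)^k\theta$ for all $c$, and either $m=k$ or all parts are $\theta$-cohesive.
\end{lemma}
\begin{proof}
We proceed in phases $m=1,2,\dots$ and stop on reaching phase $k$. Phase $m$ starts with $m$ parts that satisfy $\phi(V_c)\le\Theta:=(5k)^{m-1}\theta$. Phase $1$ starts with $V_1=V$. During a phase we maintain nonempty \emph{cores} $B_c\subseteq V_c$ with $\phi(B_c)\le\Theta$. Initially $B_c=V_c$.

Call $X\subseteq V_c\setminus B_c$ \emph{movable} if $w(X,V_{c'})>w(X,V_c\setminus X)$ for some $c'\ne c$. Moving $X$ to $V_{c'}$ decreases the total weight between the parts. If $X$ is not movable, then
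\begin{equation}\label{eq:immov}
w(X,\bar{V_c})\le k\,w(X,V_c\setminus X).
\end{equation}

We repeat the following round. First move sets of the form $V_c\setminus B_c$ until none of them is movable. By \eqref{eq:immov},
$$
\cut(V_c)\le w(B_c,\bar{V_c})+k\,w(V_c\setminus B_c,B_c)\le k\,\cut(B_c),
$$
so $\phi(V_c)\le k\Theta$ for all $c$. If all parts are $\theta$-cohesive, we stop. Otherwise the smaller side of a level cut gives a nonempty set $T$ in some $V_c$ with
$$
\mu(T)\le\mu(V_c)/2,\qquad w(T,V_c\setminus T)\le\theta\mu(T).
$$
Put $X=T\setminus B_c$ and $Y=T\cap B_c$. There are three cases.

\emph{(a) $w(T,\bar{V_c})\le4k\Theta\mu(T)$.} Then $\phi(T)\le(4k+1)\Theta$ and $\phi(V_c\setminus T)\le(2k+1)\Theta$. We split $V_c$ into these two sets and start the next phase.

\emph{(b) Case (a) fails and $X$ is movable.} We move $X$.

\emph{(c) Neither case applies.} By \eqref{eq:immov},
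$$
4k\Theta\mu(T)<w(Y,\bar{V_c})+w(X,\bar{V_c})\le w(Y,\bar{V_c})+k\,w(X,Y)+k\theta\mu(T).
$$
Hence $w(Y,\bar{B_c})>3\Theta\mu(T)$, and in particular $Y\ne\varnothing$. Since $w(Y,B_c\setminus Y)\le\Theta\mu(T)$, we obtain
\begin{align*}
\cut(B_c\setminus Y)&=\cut(B_c)-w(Y,\bar{B_c})+w(Y,B_c\setminus Y)\\
&<\Theta\mu(B_c)-2\Theta\mu(T)\le\Theta\mu(B_c\setminus Y).
\end{align*}
The strict inequality shows that $B_c\setminus Y$ is nonempty. We replace $B_c$ by this set.

Within a phase the cores shrink at most $|V|$ times. Each move lowers the total weight between the parts by at least one unit of the input weights. So the number of steps is polynomial.
\end{proof}

If the recursion stops early, one of the parts has a correspondingly small relaxation value.

\begin{lemma}\label{lem:count}
Let $V_1,\dots,V_m$ be a partition with $m<k\le|V|$. Let $\sigma_*$ be the smallest $\sigma(V_c)$ over the parts with at least two nodes. Then $(k-m)\,\sigma_*\le N_k(G)$.
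\end{lemma}
\begin{proof}
Let $A_1,\dots,A_k$ be an optimal partition, and put $a_{jc}=\mu(A_j\cap V_c)$. Applying \eqref{eq:relax} inside each part, we get
$$
\phi(A_j)\ge\frac{\sigma_*}{\mu(A_j)}\sum_ca_{jc}\Bigl(1-\frac{a_{jc}}{\mu(V_c)}\Bigr)\ge\sigma_*\Bigl(1-\sum_c\frac{a_{jc}}{\mu(V_c)}\Bigr).
$$
Now sum over $j$ and use $\sum_ja_{jc}=\mu(V_c)$.
\end{proof}

\subsection{The approximation guarantee}
The following theorem is the upper bound in \eqref{eq:main}.

\begin{theorem}\label{thm:alg}
Fix $k\ge2$. For each small enough fixed $\eps$, method \eqref{eq:method} runs in polynomial time. If $N_k(G)\le\eps$, it returns with probability at least $2/3$ a $k$-partition with
$$
q_\mu(A_1,\dots,A_k)\ge k-1-(c_k+o(1))\sqrt\eps .
$$
The term $o(1)$ depends only on $k$ and $\eps$, and tends to zero with $\eps$.
\end{theorem}
\begin{proof}
Implied constants may depend on $k$. Every part produced in step 1 has $\phi=O(\eps^{3/4})$. This settles the case $m=k$.

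If $m<k$, the set $U$ is $\theta$-cohesive, and $\sigma(U)\le t_\ell$ by Lemma \ref{lem:count}. Thus $\eta\le2\eps^{1/4}$. By Lemma \ref{lem:gauss}, the parts of $\PP_\ell$ have measure at least some $p_0$ that does not depend on $\eps$. The probability in Lemma \ref{lem:transfer} is therefore $\xi/2-O(\eps^{1/10})\ge\xi/4$. Some trial succeeds with probability at least $2/3$.

In a successful trial, the edges inside $U$ contribute to $N$ at most
$$
(1+O(\xi))\,(g_\ell(t_\ell)+\eps)+O(\eps/\xi)=\Bigl(\frac{\Gamma_\ell}{\sqrt{\ell-1}}+o(1)\Bigr)\sqrt\eps .
$$
The edges leaving $U$ add at most $2\phi(U)/p_0=O(\eps^{3/4})$ to the contribution of the new sets. The other parts contribute $O(\eps^{3/4})$.
\end{proof}

\section{Optimality of the guarantee}\label{sec:hard}
The Small-Set Expansion Hypothesis of Raghavendra and Steurer \cite{RS} is the following statement. For every $\zeta>0$ there is $\delta>0$ such that, given a regular graph $H$, it is NP-hard to distinguish between two cases:
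\begin{itemize}
\item[] \textsc{Yes}: some set $S$ of measure $\delta$ has $\phi_H(S)\le\zeta$;
\item[] \textsc{No}: every set $S$ of measure $\delta$ has $\phi_H(S)\ge1-\zeta$.
\end{itemize}
We may assume that $\delta|V_H|$ is an integer, at least $2$. We may also assume $\delta\le\zeta$, because a random set of measure $\delta$ in a large graph keeps at least about a $\delta$ fraction of its edges.

In the \textsc{No} case, for every $L\ge1$,
\begin{equation}\label{eq:sse}
\mu_H(S)\le L\delta\quad\Longrightarrow\quad w_H(S,S)\le(3L+1)^2\zeta\delta .
\end{equation}
Indeed, $S$ splits into at most $3L+1$ blocks of measure at most $\delta/2$, and any two blocks lie in a common set of measure $\delta$.

\subsection{An invariance lemma}
Let $(\Omega,\nu)$ be a finite probability space with full support. For $z$ drawn from $\nu^n$, obtain $z'$ by resampling each coordinate independently with probability $t$. For $h:\Omega^n\to[0,1]$ put
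$$
\partial_t(h)=\EE\,h(z)-\EE[h(z)h(z')] .
$$
Let $h=\sum_Ih_I$ be the Efron--Stein decomposition, and let
$$
\Inf_i^{\Delta}(h)=\sum_{I\ni i,\ |I|\le\Delta}\|h_I\|_2^2 .
$$
These low-degree influences are convex in $h$ and at most $1$. Their sum is at most $\Delta$, and they do not increase when coordinates are averaged out. See \cite{OD} for these facts.

The next lemma is a standard consequence of the invariance principle, compare \cite{IM}.

\begin{lemma}\label{lem:inv}
Given $(\Omega,\nu)$, $\ell$, $t\in(0,1)$ and $\omega>0$, there are $\Delta\geq1$ and $\tau\in(0,1)$ with the following property. Let $h_1,\dots,h_\ell:\Omega^n\to[0,1]$ sum to $1$ and satisfy $\Inf_i^\Delta(h_j)\le\tau$ for all $i,j$. Then some Gaussian space has a partition $P_1,\dots,P_\ell$, possibly with null parts, such that
$$
|\gamma(P_j)-\EE h_j|\le\omega,\qquad|\partial_t(P_j)-\partial_t(h_j)|\le\omega\qquad\text{for all }j .
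$$
\end{lemma}
\begin{proof}
For a small $s>0$, multiply the component $I$ of each $h_j$ by $(1-s)^{|I|}$. This keeps the values in $[0,1]$, preserves the means, and changes $\partial_t$ by at most $2s/t$.

Write the results as multilinear polynomials, using an orthonormal basis of $L^2(\Omega,\nu)$ that contains $1$. Replace the nonconstant basis variables by independent Gaussians. The new functions $\tilde h_j$ sum to $1$ and have the same means and the same $\partial_t$. The invariance principle of Mossel, O'Donnell and Oleszkiewicz \cite[Section 3]{MOO} states that $\EE\,\mathrm{dist}(\tilde h_j,[0,1])^2\le s^2$, provided $\Delta$ is large and $\tau$ is small in terms of $s$ and $\nu$.

Put $\psi_j=(\tilde h_j)_+/\sum_l(\tilde h_l)_+$. Then $|\psi_j-\tilde h_j|\le\sum_l(\tilde h_l)_-$, so $\|\psi_j-\tilde h_j\|_2\le\ell s$. The means and $\partial_t$ change by $O(\ell s)$.

To obtain sets, add one Gaussian coordinate $x_0$. For each $x$, divide $[0,1)$ into consecutive intervals of lengths $\psi_1(x),\dots,\psi_\ell(x)$. Put $(x,x_0)$ in $P_j$ if the fractional part of $b\,\Phi(x_0)$ lies in the $j$th interval, where $b$ is a positive integer. Then $\gamma(P_j)=\EE\psi_j$. Two correlated copies of $x_0$ have a joint density, so their fractional parts become independent as $b\to\infty$. Hence $\partial_t(P_j)\to\partial_t(\psi_j)$.
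\end{proof}

\subsection{The reduction}
Fix $\ell\ge2$ and a rational $t\in(0,1)$. Choose $p_1\in(0,1)$ with $\kappa_t(p_1)\ge0.9$, and put $p_*=p_1/20$. The other parameters are chosen in this order.
\begin{itemize}
\item $\beta\le p_*/\ell$ is a small positive rational.
\item $\Omega=\{0,\dots,\ell-1\}$, and $\nu$ gives probability $\beta$ to each nonzero element. We call the nonzero elements colors.
\item $\Delta$ and $\tau$ come from Lemma \ref{lem:inv} with $\omega=\beta^3$, and $L=12\Delta/(\tau^2\beta)$.
\item $\zeta>0$ satisfies $8\ell(3L+1)^2\zeta/\tau\le\beta^3$, and $\delta$ comes from SSEH.
\item $R=\lceil1/\delta\rceil$ and $n=\lfloor(1-\beta)R\rfloor$.
\end{itemize}
In particular $\delta\le\zeta\le\beta$ and $1\le R\delta\le2$.

For $y\in V_H^R$ and $z\in\Omega^R$, let $[y,z]$ be the multiset of the pairs $(y_i,z_i)$ with $z_i\ne0$. These multisets are the nodes of a new graph $G$. Forgetting the order and the uncolored entries in this way is the idea of \cite{RST}.

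Given $x\in V_H^n$ and $z\in\Omega^n$, define a random node $\Lambda(x,z)=[y,z]$ as follows. For $i\le n$, let $y_i$ be a random neighbor of $x_i$. For $n<i\le R$, draw $y_i$ uniformly and draw $z_i$ from $\nu$.

To draw an edge of $G$, choose $x$ uniformly, and choose $z,z'\in\Omega^n$ with resampling rate $t$. Then take independent samples of $\Lambda(x,z)$ and $\Lambda(x,z')$. The weight of an ordered pair of nodes is its probability. Since $R$ is a constant, $G$ has polynomial size and its weights have a polynomially bounded common denominator. The measure $\mu$ of $G$ is the law of $[y,z]$ when all the $y_i$ and $z_i$ are independent.

\begin{lemma}\label{lem:yes}
In the \textsc{Yes} case, $G$ has an $\ell$-partition with all parts of measure at least $\beta/2$ and with $N\le(\ell-1)t+6\ell^2\beta$.
\end{lemma}
\begin{proof}
Call an index $i$ special if $y_i\in S$ and $z_i\ne0$. For each color $a$, let $A_a$ be the set of nodes that have exactly one special index, of color $a$. Let $A_0$ contain the remaining nodes. For $a\neq0$,
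$$
\mu(A_a)=R\beta\delta\,\bigl(1-(\ell-1)\beta\delta\bigr)^{R-1}\in[\beta/2,\,2\beta].
$$
Hence $\mu(A_0)\ge1-2\ell\beta\ge1/2$ and $\phi(A_0)\le4\ell\beta$.

Condition on the first end of an edge being in $A_a$. Its special index $i$ is uniform, so $i>n$ with probability at most $2\beta$. If $i\le n$, the color changes with probability at most $t$. The two ends are two steps of $H$ apart in coordinate $i$, so this entry leaves $S$ with probability at most $2\zeta$. Each other index is special at the second end with conditional probability at most $2\ell\beta\delta$. Thus
$$
\phi(A_a)\le t+2\beta+2\zeta+4\ell\beta\le t+6\ell\beta .\qedhere
$$
\end{proof}

The communities $A_a$ are small, so a second special index almost never appears. This is why their expansion is close to the noise rate $t$ itself.

\begin{lemma}\label{lem:no}
In the \textsc{No} case the following hold, if $\beta$ is small enough in terms of $\ell$ and $t$.
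\begin{enumerate}
\item Every set with $\beta^2\le\mu(A)\le p_*$ has $\phi(A)>1/2$.
\item Every $\ell$-partition with all parts of measure at least $p_*/2$ has $N\ge g_\ell(t)-O(\beta^{1/3})$. The implied constant depends only on $\ell$ and $t$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a set $A$ of nodes, put $h_x(z)=\Pr[\Lambda(x,z)\in A]$ and $m(x)=\EE_zh_x(z)$. By construction,
\begin{equation}\label{eq:avg}
\mu(A)=\EE_x\,m(x),\qquad\cut(A)=\EE_x\,\partial_t(h_x),\qquad\partial_t(h_x)\ge0 .
\end{equation}

\emph{Concentration of the mean.} The indicator of $A$ is a function of independent variables $e_i$, where $e_i=(y_i,z_i)$ if $z_i\ne0$ and $e_i$ is a blank symbol otherwise. Let $\varphi(e_i)$ have mean zero. Up to an additive constant, $\EE[\varphi\mid x_i]$ equals $\EE[\varphi\,1_{z_i\ne0}\mid x_i]$. By the Cauchy--Schwarz inequality its variance is at most $\ell\beta\,\EE\varphi^2$. So conditioning on $x$ multiplies the squared norm of every nonconstant Efron--Stein component by at most $\ell\beta$. The conditioned components remain orthogonal, and therefore
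\begin{equation}\label{eq:var}
\mathrm{Var}_x\,m(x)\le\ell\beta\,\mu(A).
\end{equation}

\emph{Small influences.} We claim that
\begin{equation}\label{eq:inf}
\Pr_x\bigl[\Inf_i^\Delta(h_x)>\tau\text{ for some }i\bigr]\le\beta^3/\ell .
\end{equation}
Let $f_y$ be the function on $\Omega^R$ that indicates $[y,z]\in A$. Let $\mathcal I(y)$ be the set of indices $i$ with $\Inf_i^\Delta(f_y)\ge\tau/2$. This set has at most $2\Delta/\tau$ elements, and permuting the entries of $y$ permutes it accordingly. By convexity, $\Inf_i^\Delta(h_x)\le\EE[\Inf_i^\Delta(f_y)\mid x]$. So $\Inf_i^\Delta(h_x)>\tau$ implies $\Pr[i\in\mathcal I(y)\mid x]\ge\tau/2$.

Fix $i\le n$ and the other entries $x_{-i}$ of $x$. For $v\in V_H$ put
$$
F(v)=\Pr[\,i\in\mathcal I(y)\mid x_{-i},\ y_i=v\,].
$$
Given $x_{-i}$, the entries $y_i,y_{n+1},\dots,y_R$ are independent, uniform, and independent of the rest of $y$. These $R-n+1\ge\beta/\delta$ indices are thus equally likely to lie in $\mathcal I(y)$. It follows that $\EE F\le2\Delta\delta/(\tau\beta)$.

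Let $S_1=\{F\ge\tau/4\}$. Let $S_2$ be the set of nodes at which the average of $F$ over the neighbors is at least $\tau/2$. If $\Inf_i^\Delta(h_x)>\tau$, then $x_i\in S_2$. Markov's inequality gives $\mu_H(S_1\cup S_2)\le L\delta$. Each node of $S_2$ sends at least a fraction $\tau/4$ of its edges to $S_1$. By \eqref{eq:sse},
$$
\mu_H(S_2)\le\frac4\tau\,w_H(S_2,S_1)\le\frac4\tau(3L+1)^2\zeta\delta .
$$
A union bound over the $n\le2/\delta$ indices proves \eqref{eq:inf}.

\emph{Point 1.} Apply Lemma \ref{lem:inv} to $h_x$ and $1-h_x$, padded with zero functions. Suppose that $h_x$ has small influences and $m(x)\le p_1/2$. Then the Gaussian set associated with $h_x$ has measure at most $p_1$, and \eqref{eq:borell} gives $\partial_t(h_x)\ge0.9\,m(x)-2\beta^3$. By \eqref{eq:var},
$$
\EE\bigl[m(x)\,1_{m(x)>p_1/2}\bigr]\le\frac2{p_1}\EE\,m(x)^2\le\frac2{p_1}(p_*+\ell\beta)\,\mu(A)\le0.2\,\mu(A).
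$$
With \eqref{eq:avg} and \eqref{eq:inf}, this yields $\cut(A)\ge0.72\,\mu(A)-3\beta^3>\mu(A)/2$.

\emph{Point 2.} Let $h_{x,j}$ and $m_j$ correspond to the part $A_j$. Call $x$ good if all $h_{x,j}$ have small influences and $|m_j(x)-\mu(A_j)|\le\beta^{1/3}$ for all $j$. By \eqref{eq:var} and \eqref{eq:inf}, $x$ is good with probability at least $1-\ell\beta^{1/3}-\beta^3$. For good $x$, Lemma \ref{lem:inv} gives a Gaussian partition $\PP$ with $|\gamma(P_j)-\mu(A_j)|\le2\beta^{1/3}$. Since $\mu(A_j)\ge p_*/2$, its parts have positive measure, and
$$
\sum_j\frac{\partial_t(h_{x,j})}{\mu(A_j)}\ge g_\PP(t)-O(\beta^{1/3})\ge g_\ell(t)-O(\beta^{1/3}).
$$
The left side is nonnegative for every $x$. By \eqref{eq:avg}, its mean is $N(A_1,\dots,A_\ell)$.
\end{proof}

\subsection{The lower bound}
Lemma \ref{lem:no} says nothing about sets of measure below $\beta^2$, which an algorithm might return. We deal with such sets by removing them and calling the algorithm again.

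\begin{theorem}\label{thm:hard}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Let $2\le\ell\le k$, and let $t\in(0,1)$ be rational, with $(\ell-1)t<\eps$ and $g_\ell(t)\le1/2$. Then $T_k(\eps)\ge g_\ell(t)$.
\end{theorem}
\begin{proof}
We first show that $T_\ell(\eps)\le T_k(\eps)$. Given a graph with $N_\ell\le\eps$, multiply its integer weights by a large constant $b$. Add $k-\ell$ new nodes, each carrying only a loop of weight one. The new graph has $N_k\le\eps$. Deleting the new nodes from a $k$-partition leaves at least $\ell$ nonempty parts and multiplies $N$ by at most $1+k/b$. We can then merge parts until $\ell$ remain. It therefore suffices to treat $k=\ell$.

Suppose that some $K<g_\ell(t)$ is attainable for $(\ell,\eps)$. By repetition, the failure probability of the algorithm can be made exponentially small. Choose $\beta$ so small that
$$
\frac{(\ell-1)t+6\ell^2\beta}{1-2\beta}\le\eps,
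$$
and so that $K+2\ell\beta^2/p_*$ is below the bound in point 2 of Lemma \ref{lem:no}.

Given $H$, build $G$. We maintain a set $W$ of nodes, initially empty, with $\mu(W)<\beta^2$ and $\cut(W)\le K\mu(W)$. Let $G_W$ be the graph on $\bar W$ in which the edges to $W$ are replaced by loops, so that degrees are preserved. Run the algorithm on $G_W$, within its time bound, and proceed as follows.
\begin{itemize}
\item If it does not return an $\ell$-partition with $N\le K$, answer \textsc{No}.
\item If all the returned parts have measure at least $p_*/2$ in $G$, answer \textsc{Yes}.
\item Otherwise add a part $T$ with $\mu(T)<p_*/2$ to $W$. If now $\mu(W)\ge\beta^2$, answer \textsc{Yes}. If not, repeat.
\end{itemize}
Adding $T$ increases $\cut(W)$ by at most the cut of $T$ in $G_W$, which is at most $K\mu(T)$. So the invariant on $\cut(W)$ is preserved. The number of rounds is at most the number of nodes of $G$.

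In the \textsc{Yes} case, delete $W$ from the partition of Lemma \ref{lem:yes}. No cut increases, and each part keeps at least a fraction $1-2\beta$ of its measure. So $N_\ell(G_W)\le\eps$ in every round, and we answer \textsc{Yes} with high probability.

In the \textsc{No} case we never answer \textsc{Yes}. If the third rule did so, then $\beta^2\le\mu(W)\le p_*$ and $\phi(W)\le K<1/2$, against point 1 of Lemma \ref{lem:no}. If the second rule did so, add $W$ to one of the returned parts. Each cut grows by at most $\mu(W)$. We would obtain a partition of $G$ with $N\le K+2\ell\beta^2/p_*$, against point 2.

Thus a randomized polynomial-time algorithm solves an NP-hard problem, contrary to the assumption.
\end{proof}

\begin{corollary}\label{cor:main}
Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then $T_k(\eps)/\sqrt\eps\to c_k$ as $\eps\to0$, for every $k\ge2$. For two communities and $0<\eps\le1/4$,
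$$
\frac{2\sqrt2}\pi\sqrt\eps\ \le\ \frac2\pi\arccos(1-\eps)\ \le\ T_2(\eps)\ \le\ \frac{2\sqrt2}\pi\sqrt\eps+64\,\eps .
$$
\end{corollary}
\begin{proof}
The upper bounds are Theorems \ref{thm:alg} and \ref{thm:cheeger}. For the lower bounds, let $\ell$ attain the maximum that defines $c_k$. Let $t$ increase to $\eps/(\ell-1)$ in Theorem \ref{thm:hard}, and apply Lemma \ref{lem:gauss}. The condition $g_\ell(t)\le1/2$ holds for small $\eps$, and for $\eps\le1/4$ when $\ell=2$.
\end{proof}

\section{Conclusions}
For two well-separated communities, an efficient nonlinear method improves the worst-case normalized cut of the linear spectral method by an asymptotic factor of at least $\pi/2$. Under SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, its leading constant cannot be lowered. This limit applies in particular to every polynomial-time scheme that thresholds approximate eigenvectors of $\M$. Under the same assumptions, cheap bipartitions followed by one Gaussian step are asymptotically optimal for every fixed number of communities.

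Several questions remain open. The results concern the limit $\eps\to0$ with $k$ fixed, and they do not determine $T_k(\eps)$ at a given $\eps$. The lower bound concerns finding a partition, and does not cover estimating its value. For $k\ge3$ we have a variational formula for $c_k$ and its asymptotics, but no closed form. Finally, the reduction depends on small communities, so it does not give a matching bound for the unnormalized modularity.

\end{document}
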